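\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Def}{\bf Definition}
\newtheorem{Rmk}{\bf Remark}
\newtheorem{Exam}{\bf Example}
\newtheorem{Assn}{\bf Assumption}
\newtheorem{Thm}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\rr}{_{\rm r}}
\newcommand{\dd}{{\rm d}}
\newcommand{\End}{\hfill$\square$}
\newenvironment{pf}{{\em Proof.}}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the State Estimation Theorem for Glued Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Shim, and Seo considered hybrid plants that evolve in a compact set and whose flow is transversal to two disjoint parts of the boundary, the jump set and its image.
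They proved that a convergent observer in glued coordinates yields a state estimate that converges outside small windows around the jump times.
We give a short proof of this theorem in full.
It uses only Taylor's formula and the fact that a positive continuous function on a compact set is bounded away from zero.
Neither the inverse Lipschitz estimate nor the escape time estimate of the original proof is needed.
The same argument proves the companion tracking theorem when the reference input is bounded, and an example shows that this restriction cannot be dropped.
\end{abstract}

\section{Introduction}

Two nearby trajectories of a hybrid system seldom jump at the same instant, and between their jumps they are far apart.
Observers and tracking controllers for such systems are therefore often analyzed with an error that does not see the jumps.
One may compare a state with mirror images of the other \cite{FT13}, or use a distance function that vanishes on states related by the jump map \cite{B13,B16}.
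One may also identify such states, as in the hybrifold of \cite{SS05}.
In each case it remains to determine what convergence of the new error says about the Euclidean error.

Kim, Shim, and Seo \cite{KSS} realize the identification by a gluing function $\psi$.
Their main result \cite[Theorem 1]{KSS} states that, under compactness and transversality assumptions, convergence in the glued coordinates implies convergence in the original ones away from the jump times.
The proof has three parts.
First, $\psi$ is shown to have a Lipschitz inverse on compact sets that avoid either the jump set or its image, by an analysis of limiting secant directions \cite[Lemma 1]{KSS}.
Second, the time that a trajectory spends near these two sets is bounded by a class-$\KK$ function, through an escape estimate and a no-return argument \cite[Lemma 2]{KSS}.
Third, the invariant set is covered by two compact pieces, and the first part is applied on each.

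The closest related arguments are due to Biemond and coauthors.
They observed that their distance function controls the Euclidean distance away from the jump set and its image; see \cite{B13} and \cite[Remarks 3 and 5]{B16}.
In \cite[Lemmas 3 and 4]{B19} they obtain a counterpart of the second part above for differential inclusions, from the sequential compactness of solution sets.
Gluing was later combined with Kazantzis--Kravaris/Luenberger observers in \cite{T24}.
As we recall it, that work already allows a merely continuous gluing map.
We have not checked its full text, and we claim no priority for dropping differentiability.

In this paper we replace all three parts by a single compact set, defined in \eqref{eq:K} by a quadratic inequality.
Taylor's formula puts the state in this set whenever no jump is near in time, and transversality keeps the glued points out of it.
We do not estimate escape times, take limits of solutions, or use the manifold structure of the domain.
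The tools are classical: expanding a nonnegative function in both directions is the device behind Glaeser's inequality \cite{Gl63}, and the last step is the usual proof that a continuous injection on a compact set has a uniformly continuous inverse.
After fixing the setting (Section \ref{sec:glue}), we prove the estimation theorem (Section \ref{sec:est}).
We then treat tracking with a bounded reference input, and show that the tracking theorem can fail for an unbounded one (Section \ref{sec:track}).

{\em Notation:}
We write $|\cdot|$ for the Euclidean norm, $\dd\psi$ for the Jacobian of $\psi$, and $L_fb:=\nabla b\cdot f$.
A map on a subset of a Euclidean space is called smooth (or $C^1$) if it has such an extension to an open neighborhood; one extension is fixed throughout.
A class-$\KK$ function is continuous, strictly increasing, and zero at zero.

\section{Gluing the Boundary}\label{sec:glue}

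\subsection{Standing Assumptions}

The plant is
\begin{align*}
\dot x&=f(x,u), & x&\in\CC\subset\R^n,\\
x^+&=g(x), & x&\in\DD\subset\R^n,
\end{align*}
with input $u\in\R^l$.
As in the theorems of \cite{KSS}, we deal with state trajectories $x:[0,\infty)\to\CC$.
Such a trajectory comes with times $0=\tau_0\le\tau_1\le\cdots$, finite in number or tending to infinity.
It jumps according to $g$ at each $\tau_i$ with $i\ge1$, and takes its post-jump value there.
Between these times, and after the last one if there is one, it is locally absolutely continuous and solves the differential equation almost everywhere.
For $\delta>0$, let
$$\TT(\delta):=\{t\ge0: |t-\tau_i|\ge\delta \text{ for all } i\ge0\}.$$
If $t\in\TT(\delta)$, the trajectory is defined and has no jump on $(t-\delta,t+\delta)$.
The set written $\tau_\alpha(\epsilon)$ in \cite{KSS} is $\TT(\alpha(\epsilon))$.

We need only the following part of \cite[Assumption 1]{KSS}.

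\begin{Assn}\label{as:plant}
The map $f$ is smooth and $g$ is continuous.
The sets $\DD$ and $\GG:=g(\DD)$ are disjoint subsets of $\CC$.
There are smooth functions $r_\DD,r_\GG:\R^n\to\R$ with $r_\DD\le0\le r_\GG$ on $\CC$, whose zero sets in $\CC$ are $\DD$ and $\GG$, respectively. \End
\end{Assn}

To treat $\DD$ and $\GG$ at once, put $b:=-r_\DD r_\GG$.
Then $b\ge0$ on $\CC$, $b=0$ on $\DD\cup\GG$, and
\begin{equation}\label{eq:b}
\nabla b=-r_\GG\nabla r_\DD \text{ on }\DD,\qquad
\nabla b=-r_\DD\nabla r_\GG \text{ on }\GG.
\end{equation}
The scalar factors in \eqref{eq:b} are nonzero, because $\DD\cap\GG=\varnothing$.

\subsection{Gluing Function}

\begin{Def}\label{def:glue}
A continuous map $\psi:\CC\to\R^m$ is a {\em gluing function} if\\
{\bf (G1)} $\psi\circ g=\psi$ on $\DD$;\\
{\bf (G2)} $\psi$ is injective on $\CC\setminus\DD$. \End
\end{Def}

In \cite{KSS}, $\psi$ is also required to be a $C^1$ immersion and to be {\em proper onto its image}, meaning that compact subsets of $\psi(\CC)$ have compact preimages.
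Every gluing function in that sense satisfies Definition \ref{def:glue}.

\begin{Lem}\label{lem:fiber}
Let Assumption \ref{as:plant} hold and let $\psi$ be a gluing function.
If $p\in\CC\setminus(\DD\cup\GG)$, $q\in\CC$, and $\psi(p)=\psi(q)$, then $p=q$.
\end{Lem}

\begin{pf}
If $q$ were in $\DD$, then $g(q)\in\CC\setminus\DD$ and $\psi(g(q))=\psi(p)$, so (G2) would give $p=g(q)\in\GG$.
Hence $q\notin\DD$, and (G2) gives $p=q$.
\end{pf}

By (G1) and (G2), each $\zeta\in\psi(\CC)$ has exactly one preimage in $\CC\setminus\DD$, denoted $\psi^{-1}(\zeta)$.
Explicitly, $\psi^{-1}(\psi(q))$ is $q$ for $q\notin\DD$ and $g(q)$ for $q\in\DD$.

\section{State Estimation after Gluing}\label{sec:est}

\subsection{Standing Assumptions}

Here $f$ does not depend on $u$.
From \cite[Assumption 2]{KSS} we keep invariance and transversality.

\begin{Assn}\label{as:est}
{\bf (E1)} There is a nonempty compact set $\EE\subset\CC$ such that every state trajectory with $x(0)\in\EE$ remains in $\EE$.\\
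{\bf (E2)} $L_fr_\DD>0$ on $\DD$, and $L_fr_\GG>0$ on $\GG$. \End
\end{Assn}

\subsection{Convergence of the Estimate}

Let $x(0)\in\EE$ and $\zeta(t):=\psi(x(t))$.
Let $\hat\zeta:[0,\infty)\to\R^m$ be any function; in applications it is produced by an observer for $\zeta$.
The estimate proposed in \cite{KSS} is
$$\hat x(t):=\psi^{-1}(\Pi(\hat\zeta(t))),$$
where $\Pi$ selects a nearest point of $\psi(\EE)$.
By the description of $\psi^{-1}$, it lies in the compact set $\hat\EE:=\EE\cup g(\EE\cap\DD)\subset\CC$.
Since $\zeta(t)\in\psi(\EE)$, we have at every time, as in \cite{KSS},
\begin{equation}\label{eq:proj}
|\psi(x)-\psi(\hat x)|\le|\zeta-\hat\zeta|+|\hat\zeta-\Pi(\hat\zeta)|\le2|\zeta-\hat\zeta|.
\end{equation}

\begin{Thm}\label{thm:est}
Let Assumptions \ref{as:plant} and \ref{as:est} hold and let $\psi$ be a gluing function.
For all $\epsilon,\delta>0$ there is $\eta>0$, independent of $x(0)\in\EE$ and of $\hat\zeta$, such that for every $t\in\TT(\delta)$,
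\begin{equation}\label{eq:main}
|\zeta(t)-\hat\zeta(t)|<\eta\quad\Longrightarrow\quad|x(t)-\hat x(t)|<\epsilon.
\end{equation}
In particular, if $|\zeta(t)-\hat\zeta(t)|\to0$ as $t\to\infty$, then for every class-$\KK$ function $\alpha$ and every $\epsilon>0$ there is $T\ge0$ with
\begin{equation}\label{eq:conv}
|x(t)-\hat x(t)|<\epsilon\quad\text{for all }t\in\TT(\alpha(\epsilon))\cap(T,\infty).
\end{equation}
\end{Thm}

\begin{pf}
Let $M:=\max_\EE|L_f^2b|$, and let $K$ be the set of all $p\in\EE$ such that
\begin{equation}\label{eq:K}
b(p)+sL_fb(p)+Ms^2\ge0\quad\text{for all }|s|<\delta.
\end{equation}
It is compact, being an intersection of closed subsets of $\EE$.

The set $K$ does not meet $\DD\cup\GG$.
Indeed, there $b=0$, while $L_fb\ne0$ by \eqref{eq:b} and (E2), so the polynomial in \eqref{eq:K} changes sign at $s=0$.

The set $K$ contains $x(t)$ for every $t\in\TT(\delta)$.
Indeed, $x$ flows in $\EE$ throughout $(t-\delta,t+\delta)$, so for $|s|<\delta$ Taylor's formula gives
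$$0\le b(x(t+s))\le b(x(t))+sL_fb(x(t))+Ms^2.$$

By Lemma \ref{lem:fiber}, the continuous function $|\psi(p)-\psi(q)|$ is positive on the compact set
$$S:=\{(p,q)\in K\times\hat\EE:|p-q|\ge\epsilon\}.$$
Choose $\eta>0$ so that it is at least $2\eta$ on $S$.
If $t\in\TT(\delta)$ and $|\zeta(t)-\hat\zeta(t)|<\eta$, then $(x(t),\hat x(t))$ lies in $K\times\hat\EE$ but, by \eqref{eq:proj}, not in $S$.
This is \eqref{eq:main}.
For \eqref{eq:conv}, take $\delta=\alpha(\epsilon)$ and any $T$ after which $|\zeta-\hat\zeta|<\eta$.
\end{pf}

\begin{Rmk}
The hypotheses of \cite[Theorem 1]{KSS} include those of Theorem \ref{thm:est}, and its conclusion is \eqref{eq:conv} for the particular $\alpha$ constructed in \cite[Lemma 2]{KSS}.
That theorem is therefore proved in full.
Since every $\alpha$ works, none has to be constructed.
The output and vector field matching conditions of \cite{KSS} serve to define the glued system for which the observer is designed; they are not needed once $\hat\zeta$ is given. \End
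\end{Rmk}

The proof in \cite{KSS} also yields a linear error bound, which is not part of the theorem stated there.
It can be recovered from the same set $K$ by restoring the immersion hypothesis.

\begin{Cor}\label{cor:lin}
In the setting of Theorem \ref{thm:est}, suppose that $\psi$ is $C^1$, and that there is a smooth map $r_\CC$ vanishing on $\CC$ such that $(\psi,r_\CC)$ has an injective Jacobian at each point of $\CC$.
(This follows from (A1), (G3), and (G4) of \cite{KSS}, with $r_\CC=0$ when $\dim\CC=n$.)
Then for each $\delta>0$ there is $L>0$ such that $|x(t)-\hat x(t)|\le L|\zeta(t)-\hat\zeta(t)|$ for all $t\in\TT(\delta)$.
\end{Cor}

The proof is given in the Appendix.

\begin{Exam}\label{ex:saw}
The windows around the jumps cannot be removed.
Take $\CC=\EE=[0,1]$, $\DD=\{1\}$, $f=1$, $g(x)=r_\DD(x)=x-1$, $r_\GG(x)=x$, and $\psi(x)=(\cos2\pi x,\sin2\pi x)$.
Let $x(t)=t\bmod1$ and $\hat\zeta(t)=\psi((t-e^{-t})\bmod1)$.
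Then $|\zeta(t)-\hat\zeta(t)|\to0$, but $|x(t)-\hat x(t)|=1-e^{-t}$ at and just after each positive integer time. \End
\end{Exam}

\section{Tracking Control after Gluing}\label{sec:track}

\subsection{Standing Assumptions}

The conditions on the reference are those of \cite[Assumption 4]{KSS}.
In this section, $\TT(\delta)$ is formed from the jump times of the reference.

\begin{Assn}\label{as:track}
{\bf (C1)} The reference $r:[0,\infty)\to\CC$ is a state trajectory generated by a piecewise continuous input $u\rr$.\\
{\bf (C2)} It stays in a compact set $\RR\subset\CC$.
There is $\mu>0$ such that, for every $u\in\R^l$, we have $\nabla r_\DD\cdot f(\cdot,u)>\mu$ on $\DD\cap\RR$ and $\nabla r_\GG\cdot f(\cdot,u)>\mu$ on $\GG\cap\RR$. \End
\end{Assn}

\subsection{Convergence to the Reference}

\begin{Thm}\label{thm:track}
Let Assumptions \ref{as:plant} and \ref{as:track} hold with $u\rr$ bounded, and let $\psi$ be a gluing function that is proper onto its image.
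Let $x:[0,\infty)\to\CC$ satisfy $|\psi(x(t))-\psi(r(t))|\to0$ as $t\to\infty$.
Then for all $\epsilon,\delta>0$ there is $T\ge0$ with
$$|x(t)-r(t)|<\epsilon\quad\text{for all }t\in\TT(\delta)\cap(T,\infty).$$
\end{Thm}

\begin{pf}
Let $U$ be a compact set containing the values of $u\rr$, and put $w(p,u):=\nabla b(p)\cdot f(p,u)$.
Let $M$ be the maximum of $|\nabla_pw(p,u)\cdot f(p,v)|$ over $p\in\RR$ and $u,v\in U$.
Let $K$ be the compact set of all $p\in\RR$ such that
$$b(p)+\max_{u\in U}\,s\,w(p,u)+Ms^2\ge0\quad\text{for all }|s|<\delta.$$
If $p\in(\DD\cup\GG)\cap\RR$, then $b(p)=0$, and by \eqref{eq:b} and (C2) the function $w(p,\cdot)$ has one sign and is bounded away from zero.
A small $s$ of the opposite sign shows that $p\notin K$.

Let $t\in\TT(\delta)$.
For each fixed $u\in U$, the function $\sigma\mapsto w(r(t+\sigma),u)$ is $M$-Lipschitz on $(-\delta,\delta)$.
Hence, for $|s|<\delta$,
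\begin{align*}
0&\le b(r(t+s))\\
&=b(r(t))+\int_0^sw(r(t+\sigma),u\rr(t+\sigma))\,\dd\sigma\\
&\le b(r(t))+\max_{u\in U}\,s\,w(r(t),u)+Ms^2,
\end{align*}
so that $r(t)\in K$.

Suppose that $|x(t_j)-r(t_j)|\ge\epsilon$ for some $t_j\to\infty$ in $\TT(\delta)$.
Along a subsequence, $r(t_j)\to p\in K$, and so $\psi(x(t_j))\to\psi(p)$.
This sequence and its limit form a compact subset of $\psi(\CC)$.
By properness, a further subsequence of $x(t_j)$ converges to some $q\in\CC$.
Then $\psi(q)=\psi(p)$ and $|p-q|\ge\epsilon$, contrary to Lemma \ref{lem:fiber}.
\end{pf}

In \cite[Theorem 4]{KSS}, $\psi$ satisfies the matching condition $\dd\psi(x)f(x,u)=\dd\psi(g(x))f(g(x),u)$ on $\DD\times\R^l$.
A locally Lipschitz feedback, depending on $u\rr$, $\psi(r)$, and $\psi(x)$, is assumed to make the glued reference $\psi(r(t))$ stable and locally attractive.
Thus $|\psi(x(t))-\psi(r(t))|\to0$ whenever $x(0)$ is near $r(0)$.
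For bounded $u\rr$, Theorem \ref{thm:track} with $\delta=\alpha(\epsilon)$ then gives the conclusion of that theorem, for every class-$\KK$ function $\alpha$.
Boundedness of $u\rr$ is not listed in \cite{KSS}, but the conclusion can fail without it.

\begin{Exam}\label{ex:unb}
Keep $\CC$, $\DD$, $g$, $r_\DD$, $r_\GG$, and $\psi$ from Example \ref{ex:saw}, and let $f(x,u)=1+u_1\sin2\pi x$ with $u\in\R^2$.
The matching condition holds.
With $\rho(t):=e^{-t}/8$, take
$$r(t)=1-\rho(t),\qquad u\rr(t)=\left(\frac{1-\rho(t)}{\sin2\pi\rho(t)},\;t\right).$$
Assumption \ref{as:track} holds with $\RR=\CC$ and $\mu=1/2$.
The reference never jumps, so $\TT(\delta)=[\delta,\infty)$.

Let $\theta\in(-1/2,1/2]$ be the angle of $\psi(x)$ divided by $2\pi$.
Put $P(z):=(1+z)^2(1-z)$, and let $\chi$ be a smooth function equal to $1$ for $|\theta|\le1/4$ and to $0$ for $|\theta|\ge1/3$.
Reading $t$ from the second component of $u\rr$, apply the feedback
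$$u_1=\chi(\theta)\,\frac{P(\theta/\rho(t))-1-\theta}{\sin2\pi\theta},\qquad u_2=t.$$
It is smooth, because the numerator vanishes at $\theta=0$.
While $|\theta|\le1/4$, we have $\dot\theta=P(\theta/\rho)-\theta$, so $z:=\theta/\rho$ obeys $\rho\dot z=P(z)$.
The reference is the solution $z\equiv-1$.

If $z(0)\in(-2,0)$, then $z$ is nondecreasing and stays in $(-2,1)$.
Hence $|\theta|\le1/4$ and $|\psi(x(t))-\psi(r(t))|\le4\pi\rho(t)$ for all $t\ge0$.
Together with continuous dependence on the initial state over finite time intervals, this shows that the glued reference is stable and locally attractive.

However, if $z(0)\in(-1,0)$, then $z(t)\to1$.
The plant jumps once, and afterwards $x(t)=\rho(t)z(t)\to0$, whereas $r(t)\to1$.
So $|x(t)-r(t)|\to1$ for initial states arbitrarily close to $r(0)$. \End
\end{Exam}

\section{A Remark}

The argument concerns only the passage from the glued coordinates back to the original ones.
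It does not help to find $\psi$, or to design an observer or a controller for the glued system; for these questions we refer to \cite{KSS,T24}.
Like the Lipschitz constants in \cite{KSS}, the threshold $\eta$ comes from compactness and is not given in closed form.

\appendix

\noindent{\em Proof of Corollary \ref{cor:lin}}:
We shorten the argument of \cite[Lemma 1]{KSS}.
Let $K$ be given by \eqref{eq:K}.
By \eqref{eq:proj}, it suffices to bound $|p-q|$ by a constant multiple of $|\psi(p)-\psi(q)|$ on $K\times\hat\EE$.
If this is impossible, there are $(p_j,q_j)\to(p,q)$ in $K\times\hat\EE$ with $p_j\ne q_j$ and
$$|\psi(p_j)-\psi(q_j)|=o(|p_j-q_j|).$$
Then $\psi(p)=\psi(q)$, so $p=q$ by Lemma \ref{lem:fiber}.
Since $\Psi:=(\psi,r_\CC)$ is $C^1$ near $p$ and $r_\CC$ vanishes on $\CC$,
$$|\psi(p_j)-\psi(q_j)|=|\dd\Psi(p)(p_j-q_j)|+o(|p_j-q_j|).$$
The two displays contradict the injectivity of $\dd\Psi(p)$. \hfill$\blacksquare$

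\begin{thebibliography}{9}

\bibitem{B16}
J. J. B. Biemond, W. P. M. H. Heemels, R. G. Sanfelice, and N. van de Wouw, ``Distance function design and Lyapunov techniques for the stability of hybrid trajectories,'' {\em Automatica}, vol. 73, pp. 38--46, 2016. Numbering as in arXiv:1501.00161.

\bibitem{B19}
J. J. B. Biemond, R. Postoyan, W. P. M. H. Heemels, and N. van de Wouw, ``On the graphical stability of hybrid solutions with non-matching jump times: Extended paper,'' arXiv:1906.02332, 2019.

\bibitem{B13}
J. J. B. Biemond, N. van de Wouw, W. P. M. H. Heemels, and H. Nijmeijer, ``Tracking control for hybrid systems with state-triggered jumps,'' {\em IEEE Trans. Autom. Control}, vol. 58, pp. 876--890, 2013.

\bibitem{FT13}
F. Forni, A. R. Teel, and L. Zaccarian, ``Follow the bouncing ball: Global results on tracking and state estimation with impacts,'' {\em IEEE Trans. Autom. Control}, vol. 58, pp. 1470--1485, 2013.

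\bibitem{Gl63}
G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' {\em Ann. Inst. Fourier}, vol. 13, no. 2, pp. 203--210, 1963.

\bibitem{KSS}
J. Kim, H. Shim, and J. H. Seo, ``State estimation and tracking control for hybrid systems by gluing the domains,'' arXiv:1810.04404, 2018.

\bibitem{SS05}
S. N. Simi\'c, K. H. Johansson, J. Lygeros, and S. Sastry, ``Towards a geometric theory of hybrid systems,'' {\em Dyn. Contin. Discrete Impuls. Syst. Ser. B}, vol. 12, pp. 649--687, 2005.

\bibitem{T24}
G. Q. B. Tran, S. Garcia, P. Bernard, F. Di Meglio, and R. G. Sanfelice, ``Towards gluing KKL observer for hybrid systems with unknown jump times,'' in {\em Proc. 63rd IEEE Conf. Decision and Control}, Milan, 2024. Full version: hal-04685195.

\end{thebibliography}

\end{document}
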